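# No Constant Gap for the Maximum Age of Synchronized Flows under Exclusive Non-Preemptive Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ synchronized flows of update packets that share $M\le N$ non-preemptive, error-free servers with *i.i.d.* service times of mean one. Service is *exclusive*: a flow occupies at most one server at a time. For New-Better-than-Used (NBU) service times, one policy is known to be within a mean service time of the optimal *average* age on every arrival sequence. We show that for the *maximum* age, no causal policy has a guarantee independent of $M$. Let $\rho=N/M$, and let $d$ be the expected largest of $M$ sums of two service times minus the expected largest of $M$ service times. For NBU service times, every causal policy has a worst-case gap of at least $(d^2-\rho^2)^+/(2d)-O(\ln(1+d))$. For service times with increasing failure rate, a gap of $(d^2-\rho^2)^+/(2d)+O(1)$ is achievable. With $N=M$ and exponential service, the best possible gap is $(\frac12+o(1))\ln\ln M$.

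## I. Introduction

A controller that combines readings from many sensors is often limited by the stalest one. Staleness is measured by the *age of information* $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the freshest update delivered by time $t$ [3].

Sun, Uysal-Biyikoglu, and Kompella [1] studied synchronized flows on parallel non-preemptive servers with NBU service times. They proposed the *Maximum Age of Served Information First, Last Generated First Served (MASIF-LGFS)* policy. For every symmetric non-decreasing penalty, they placed the optimum between this policy's age of served information and its age. For the average age, they deduced an additive gap of one mean service time, whatever the arrivals and the numbers of flows and servers. The journal version [2] states the same results with the added rule that two servers never send packets of one flow simultaneously. We call this rule *exclusive service*. All our results assume it, and our lower bounds depend on it.

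Does the constant gap extend to the other penalties of [1], perhaps with a better policy? We answer this for the maximum age. Let time be measured in mean service times, let $N\ge M$, and let $X_n,X_n'$ be independent service times. Define

$$\rho=\frac NM,\qquad d=\mathbb E\Big[\max_{n\le M}(X_n+X_n')\Big]-\mathbb E\Big[\max_{n\le M}X_n\Big],\qquad \gamma=\frac{(d^2-\rho^2)^+}{2d}. \tag{1}$$

For synchronized flows with exclusive, non-preemptive, error-free service, we prove the following.

- For NBU service times, the worst-case gap of MASIF-LGFS is $(d-\rho)^+$, up to an absolute additive constant (Theorem 1).
- For NBU service times, every causal policy, randomized or not, has a gap of at least $\gamma-O(\ln(1+d))$ (Theorem 2). This is the main result. For $N=M$ the bound diverges even with exponential service.
- For increasing failure rate (IFR) service times, a gap of $\gamma+O(1)$ is achievable (Theorem 3). So for $N=M$ and large $d$, the gap of MASIF-LGFS can asymptotically be halved, and no further.
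- For IFR service times and $N=M$, a gap of $d/72-O(\ln(1+d))$ remains when packets reach the queue as soon as they are generated (Theorem 4).

## II. Related Work

The closest results are [1, Theorem 3] and [2, Corollary 3], which bound the gap for the average age. They extend the single-flow bound of [4]. For exponential service with preemption, one policy is optimal for all symmetric non-decreasing penalties [2, Theorem 1]. The maximum age in slotted single-channel systems was studied in [5].

Deliberate waiting can reduce the age when the scheduler controls sampling [6]–[8]. Saurav and Vaze [9] use a randomized idling policy to bound the competitive ratio against a scheduler that knows the arrivals. Lower bounds for adversarial channels appear in [10]. We know of no earlier lower bound that grows with $M$ and holds for all causal policies in the model of [2].

Our construction borrows the standard online-scheduling device of geometrically increasing weights; see, e.g., [11]. Here the weights are differences of time stamps.

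## III. System Model

### A. Notation and Definitions

We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. Constants in $O(\cdot)$ are absolute: they do not depend on $N$, $M$, the policy, or the service time distribution.

**Definition 1.** *NBU and IFR Distributions:* A positive random variable with tail $\bar F(t)=\Pr(X>t)$ is NBU if $\bar F(s+t)\le\bar F(s)\bar F(t)$ for all $s,t\ge0$. It is IFR if $\bar F$ is log-concave on $\mathbb R$.

We use three published facts.

- **(F1)** IFR implies NBU, and sums of independent NBU variables are NBU [12].
- **(F2)** An NBU variable $X$ of mean one is below the unit exponential in the convex order [13]. Hence $\mathrm{Var}(X)\le1$, $\mathbb E[e^{X/2}]\le2$, $\bar F(t)\le e^{1-t}$, and $\mu_M:=\mathbb E[\max_{n\le M}X_n]\le1+\ln M$.
- **(F3)** Consider a first-come, first-served (FCFS) single-server queue with *i.i.d.* service times $Z$ and arrivals every $H>\mathbb E[Z]$ time units. Its stationary mean wait is at most $\mathrm{Var}(Z)/(2(H-\mathbb E[Z]))$ [14]. Starting empty or lengthening the inter-arrival times only reduces the waits.

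By (1) and (F2), $1\le d\le\mu_M\le1+\ln M$.

### B. Queueing System Model

The input is a deterministic sequence $\mathcal I=\{S_i,A_i\}$ with $0\le S_i\le A_i$ and finitely many arrivals in each bounded interval. At time $A_i$, a *batch* arrives with one packet of time stamp $S_i$ for each flow. Service times are *i.i.d.* and NBU with mean one, and every transmission succeeds. We take $N\ge M$, since exclusive service can use at most $N$ servers.

Let $\Pi$ be the set of causal, non-preemptive, exclusive policies. They may idle, drop packets, and randomize. They learn a service time only as it elapses. A policy is *work-conserving* if it drops nothing and idles no server while a flow that is not in service has a queued packet. The model has two immediate properties.

- **(F4)** At a stopping time, given the history, the remaining times of the ongoing transmissions are independent and each is stochastically at most $X$.
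- **(F5)** If transmissions receive distinct labels when they start, their durations form an *i.i.d.* family indexed by the labels. Unused labels are assigned independent copies of $X$.

### C. Age Metrics

Let $\Delta_n(t)$ be the age of flow $n$, with $\Delta_n(0)=0$. The performance of $\pi$ is

$$\bar\Delta_\pi(\mathcal I)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\max_n\Delta_n(t)\,dt .$$

The age at the queue input is $\Delta_0(t)=t-\max\{S_i:A_i\le t\}$, with $\max\emptyset=0$. We consider only inputs with $\limsup_T\frac1T\int_0^T\Delta_0(t)\,dt<\infty$, since otherwise every policy has infinite age.

**Definition 2.** *Additive Gap:* For $P\in\Pi$,

$$\mathrm{Gap}(P)=\sup_{\mathcal I}\Big[\bar\Delta_P(\mathcal I)-\inf_{\pi\in\Pi}\bar\Delta_\pi(\mathcal I)\Big].$$

As in [1, Theorem 3], the optimum is taken after $\mathcal I$ is fixed. The benchmark may therefore be tailored to the input.

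## IV. Limits of Maximum-Age Scheduling

We first evaluate MASIF-LGFS. We then bound the gap of all causal policies from below and give a policy that matches the bound.

### A. NBU Service Times, Work-Conserving Policies

The *age of served information* of a flow is the age of its freshest packet that has started service [1]. Under exclusive service, the policy of [1], [2] takes the following form.

**Definition 3.** *MASIF-LGFS policy:* An idle server considers the flows that have queued packets and are not in service. It picks one with the largest age of served information and sends that flow's freshest queued packet.

**Theorem 1.** In the model of Section III with NBU service times, every work-conserving $P\in\Pi$ satisfies $\mathrm{Gap}(P)\ge(d-\rho)^+-1$. Moreover,

$$\mathrm{Gap}(\text{MASIF-LGFS})\le(d-\rho)^++10.$$

*Proof idea.* An empty system delivers a batch in time about $\rho+\mu_M$. If stale packets have just entered service, each of $M$ flows needs two consecutive transmissions. The slowest of them takes about $\mu_M+d$. See Appendix B. ∎

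### B. NBU Service Times, All Causal Policies

A policy can avoid this collision by waiting, but waiting also costs age. The next theorem limits what it can gain.

**Theorem 2.** In the model of Section III with NBU service times, every $P\in\Pi$ satisfies

$$\mathrm{Gap}(P)\ge\frac{(d^2-\rho^2)^+}{2d}-O(\ln(1+d)). \tag{2}$$

*Proof idea.* Suppose $M/d^2$ flows start service within one time unit. Then no later batch is fully delivered until about $\mu_M+d$ after that moment. A policy must create such bursts to serve a batch promptly, so it cannot both serve the current batch well and stay ready for the next. We quantify this conflict with the time since the last burst as a potential. See Appendix C. ∎

Since $\gamma\le(d-\rho)^+\le2\gamma$, Theorems 1 and 2 locate a threshold near $d$ flows per server. The best gap is bounded when $\rho\ge d$, and it diverges when $(d-\rho)/\ln(1+d)\to\infty$.

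### C. IFR Service Times, a Matching Policy

**Definition 4.** *Gated LGFS policy:* Suppose $\rho<d$. Set $H=d+8$ and $\nu=(1+2/H)/M$, and draw $U$ uniformly from $[0,H)$. Flow $n$ receives a token at each non-negative time $U+(n-1)\nu+jH$, $j\in\mathbb Z$.

If the flow holds a server, the token queues there. Otherwise the flow takes a free server, and the token is dropped if there is none. Tokens are used in order. Each sends the flow's freshest queued packet, or takes zero time if there is none. The flow releases its server when its tokens are finished.

**Theorem 3.** In the model of Section III with IFR service times, some $P\in\Pi$ satisfies

$$\mathrm{Gap}(P)\le\frac{(d^2-\rho^2)^+}{2d}+O(1). \tag{3}$$

One may take Gated LGFS if $\rho<d$ and $M$ exceeds an absolute constant, and MASIF-LGFS otherwise.

*Proof idea.* With tokens $d+8$ apart, earlier transmissions delay the slowest flow by only $O(1)$. The term $\gamma$ comes from waiting for the last token, averaged over the random phase. See Appendix D. ∎

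### D. IFR Service Times, Instantaneous Arrivals

The inputs behind Theorem 2 have long delays between generation and arrival. For $N=M$ and IFR service, such delays are not needed to force a gap of order $d$.

**Theorem 4.** In the model of Section III, suppose that (i) $N=M$ and (ii) the service times are IFR. Then for every $P\in\Pi$ there is an input with $A_i=S_i$ and inter-arrival times $O(d)$ such that

$$\bar\Delta_P(\mathcal I)-\inf_{\pi\in\Pi}\bar\Delta_\pi(\mathcal I)\ge d/72-O(\ln(1+d)).$$

*Proof idea.* Two batches are sometimes followed by a third, and the policy must act before it knows which case holds. See Appendix E. ∎

## V. Examples

Let $q_1$ and $q_2$ be the smallest $t\ge0$ with $\Pr(X>t)\le1/M$ and $\Pr(X+X'>t)\le1/M$, respectively. Lemma 1 below gives

$$|\mu_M-q_1|\le1,\qquad |q_2-q_1-d|\le3. \tag{4}$$

For $N=M\to\infty$, Theorems 1–3 yield the following gaps, each up to a factor $1+o(1)$.

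| Service time | MASIF-LGFS | Best causal policy |
|---|---|---|
| Exponential | $\ln\ln M$ | $\frac12\ln\ln M$ |
| Weibull, fixed shape $\beta>1$, scale $\lambda$ | $(2^{1-1/\beta}-1)\lambda(\ln M)^{1/\beta}$ | $\frac12(2^{1-1/\beta}-1)\lambda(\ln M)^{1/\beta}$ |
| Exponential capped at $\frac12\ln M$ | $\frac12\ln M$ | $\frac14\ln M$ |

In the first row, $q_1=\ln M$ and $q_2-q_1=\ln(1+q_2)$. In the second, $\Pr(X+X'>t)$ lies between $e^{-x}$ and $(1+x)e^{-x}$, where $x=2(t/2\lambda)^\beta$. In the third, $q_1=\frac12\ln M$ and $q_2=\ln M$, and rescaling to unit mean changes these by $o(1)$.

The third row is asymptotically the worst IFR case. To see this, write $X+X'=\max\{X,X'\}+\min\{X,X'\}$. The largest of the $M$ maxima has mean at most $q_1+2$, by Lemma 1. Each minimum has tail at most $e^{2-2t}$, by (F2). Hence $d\le\frac12\ln M+O(1)$ for every NBU distribution.

## VI. Conclusion and Future Work

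Under exclusive non-preemptive service, the constant gap known for the average age does not extend to the maximum age. For IFR service times, the best gap is $\gamma$ up to $O(\ln(1+d))$. We have not determined whether this logarithmic term is needed. For NBU distributions that are not IFR, the leading terms of our bounds differ by a factor of at most two. The best constant in Theorem 4 and the effect of transmission errors are also open.

## Appendix A: Preliminary Lemmas

**Lemma 1.** *(Maxima)* Let $Z,Z_1,Z_2,\ldots$ be *i.i.d.* and NBU, and let $q$ be the smallest $t\ge0$ with $\Pr(Z>t)\le1/M$. For $t\ge0$ and $m\ge1$,

$$\Pr\Big(\max_{k\le M}Z_k>q+t\Big)\le\Pr(Z>t),\qquad \Pr\Big(\max_{k\le m}Z_k<q-t\Big)\le\frac Mm\Pr(Z\ge t).$$

*Proof.* The first bound follows from the union bound and the NBU property. The second is trivial for $t>q$. For $t\le q$, we have $1/M\le\Pr(Z\ge q)\le\Pr(Z\ge q-t)\Pr(Z\ge t)$. Now apply $(1-x)^m\le1/(mx)$ with $x=\Pr(Z\ge q-t)$. ∎

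Integrating these bounds with $m=M$ gives (4).

For a *level* $s>0$, let $\alpha(s)=\min\{A_i:S_i\ge s\}$. Let $C_\pi(s)$ be the time from $\alpha(s)$ until every destination holds a packet with stamp at least $s$. We say that the batch attaining $\alpha(s)$ *carries* $s$.

**Lemma 2.** *(Level Comparison)* Let $P,\pi\in\Pi$, with $\sup_s\mathbb E[C_\pi(s)]<\infty$. For every $L>0$,

$$\bar\Delta_P-\bar\Delta_\pi\ge\liminf_{T\to\infty}\frac1T\int_0^T\big(\mathbb E[\min\{C_P(s),L\}]-\mathbb E[C_\pi(s)]\big)\,ds.$$

*Proof.* Under any policy, $\max_n\Delta_n(t)-\Delta_0(t)$ is the measure of $\{s:\alpha(s)\le t<\alpha(s)+C(s)\}$. Since $\alpha(s)\ge s$,

$$\int_0^T\big(\max_n\Delta_n(t)-\Delta_0(t)\big)dt=\int_0^T\min\{C(s),(T-\alpha(s))^+\}\,ds.$$

For $\pi$, bound the right-hand integrand by $C_\pi(s)$. In particular, $\bar\Delta_\pi<\infty$. For $P$, the integrand is at least $\min\{C_P(s),L\}$ outside a set of measure $L+\Delta_0(T-L)$. This measure is $o(T)$, because $\Delta_0(t)^2/2\le\int_0^t\Delta_0$. Subtract the two bounds and let $T\to\infty$. ∎

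*List scheduling* processes $N$ jobs on $M$ initially idle servers, starting the next job whenever a server is free. Let $\Theta$ be its finishing time for *i.i.d.* durations $X$, and let $B=\mathbb E[\Theta]$.

**Lemma 3.** *(One Batch)* We have $\rho+\mu_M-2\le B\le\rho+\mu_M$. Moreover, every $P\in\Pi$ satisfies

$$\mathrm{Gap}(P)\le\sup_{\mathcal I,s}\mathbb E[C_P(s)]-B.$$

*Proof.* In list scheduling all servers are busy until the last start, so that start has mean at most $\rho$. By (F4), the remaining time has mean at most $\mu_M$.

When job $N-M+1$ starts, the unfinished work of the earlier jobs has mean at most $M$. So this start has mean at least $(N-2M)/M$. The last $M$ jobs then need a further mean time of at least $\mu_M$.

Now fix $\pi$ and $s$, and consider each flow's first transmission starting at or after $\alpha(s)$. In order of their starts, let these have start offsets $V_k$ and durations $X_k$. The $X_k$ are *i.i.d.* by (F5). For $k>M$, $V_k$ is at least the $(k-M)$-th smallest of $\{V_i+X_i:i<k\}$. List scheduling attains equality and has $V_k=0$ for $k\le M$. By induction, $C_\pi(s)$ is stochastically at least $\Theta$. Apply Lemma 2 with the two policies exchanged, and let $L\to\infty$. ∎

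Fix integers $J,Q$ and a large integer $K$. An *episodic input* consists of episodes, the first beginning at time $K^J$. An episode beginning at $t_0$ has $j\le J$ batches, which arrive at distinct integer times in $[t_0,t_0+Q]$, the first at $t_0$. Its $i$-th batch has stamp $t_0-K^J+K^i$. The next episode begins at $t_0+K^j$.

These stamps increase and do not exceed the arrival times, and $\Delta_0$ is bounded. The stamp of batch $i$ does not depend on $j$.

**Lemma 4.** *(Episodes)* Fix $J,Q,L$, and $b\ge0$. Suppose that for every large $K$ there is an episodic input in which $\mathbb E[\min\{C_P(s),L\}]\ge b$ for all levels carried by the last batch of an episode. Then $\mathrm{Gap}(P)\ge b-B$.

*Proof.* Let $\pi$ serve only the last batch of each episode, one batch at a time, by list scheduling. These batches arrive at least $K-Q$ apart. By (F3), their mean wait is $o(1)$ as $K\to\infty$.

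Thus $\mathbb E[C_\pi(s)]\le B+o(1)$ on their levels, and $\mathbb E[C_\pi(s)]\le Q+B+o(1)$ on the others. The last batch carries a fraction at least $1-1/K$ of its episode's levels. Apply Lemma 2 and let $K\to\infty$. ∎

## Appendix B: Proof of Theorem 1

*Lower bound.* Use episodes with two batches, arriving at $t_0$ and $t_0+1$. A work-conserving policy works at rate at least one while the system is nonempty. Each episode brings $2N$ packets and lasts $K^2$. By comparison with a single-server queue and the strong law of large numbers, the system is empty just before $t_0$ with probability $1-o(1)$ as $K\to\infty$, uniformly over episodes.

On this event, $M$ distinct flows start service at $t_0$. Each needs a second, non-overlapping transmission for the second batch. So $C_P\ge\max_{n\le M}(X_n+X_n')-1$ on that batch's levels. Lemmas 3 and 4, with $L\to\infty$, give

$$\mathrm{Gap}(P)\ge\mu_M+d-1-B\ge d-\rho-1.$$

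Also $\mathrm{Gap}(P)\ge0$ by definition.

*Upper bound.* Fix $s$ and shift time so that $\alpha(s)=0$. Call a flow *pending* until it starts a packet with stamp at least $s$. Pending flows have priority under MASIF-LGFS, and any packet they start from time $0$ on has such a stamp.

Let $\tau\ge0$ be the first time at which every pending flow is in service. Before $\tau$, all servers are busy, either with transmissions begun before $0$ or with the flows' first packets of stamp at least $s$. By (F4) and (F5), $\tau$ is stochastically at most $W=(X_1+\cdots+X_{N+M})/M$.

A flow that is no longer pending at $\tau$ has its packet delivered or in service. A flow that is still pending is in a transmission begun before $0$, and it restarts as soon as that transmission ends. There are at most $M$ such flows. Apply (F4) at times $\tau$ and $0$, respectively, and then Lemma 1:

$$\mathbb E[C(s)]\le\mathbb E[\max\{\tau+q_1,q_2\}]+3\le q_1+\mathbb E[\max\{W,\delta\}]+3,$$

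where $\delta=q_2-q_1\le d+3\le4M$.

Put $x=|\mathbb E[W]-\delta|$. Then $\mathrm{Var}(W)\le\mathbb E[W]/M\le x+4$, so $\mathbb E|W-\delta|\le x+2$. Therefore $\mathbb E[\max\{W,\delta\}]\le\max\{\rho+1,\delta\}+1$. Since $B\ge\rho+q_1-3$, Lemma 3 gives the bound $(d-\rho)^++10$. ∎

## Appendix C: Proof of Theorem 2

Because the gap is non-negative, we may assume that $\rho<d$ and that $d$ exceeds a large absolute constant. Set

$$D=\lceil d\rceil,\qquad g=D-\rho,\qquad m=\lceil M/D^2\rceil,\qquad\kappa=\lceil2\ln D\rceil.$$

For integer $t$, *window* $t$ is the interval $[t-1,t)$. It is a *burst* if at least $m$ distinct flows start transmissions in it. It is *hot* if one of the windows $t-\kappa,\ldots,t$ is a burst, and *cold* otherwise. Our potential is

$$y(t)=\min\{g,\ \text{number of consecutive cold windows ending with window }t\}.$$

It depends only on starts strictly before $t$.

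We need three lemmas. In them, $s$ is a level with integer $\alpha(s)$, time is shifted so that $\alpha(s)=0$, and $C=C_P(s)$. Order the flows by their first starts at or after $0$. Let $\tau$ be this start time for flow number $n_0=N-\lfloor M/2\rfloor$, and let $\theta=\lfloor\tau\rfloor+1$. Both may be infinite.

**Lemma 5.** *(Delay and Blocking)* There is a random variable $\eta\ge0$ with $\mathbb E[\eta]=O(\ln D)$ such that:

1. $C\ge q_1+\theta-\eta$.
2. If window $-i$ is a burst, where $0\le i\le2D$, then $C\ge q_1+D-i-\eta$.
3. If $\theta\le2D$, then one of the windows $1,\ldots,\theta$ is a burst.

*Proof.* Let $\xi$ be the longest of the first transmissions of flows $n_0,\ldots,N$ from time $0$ on. Then $C\ge\tau+\xi$. There are at least $M/2$ such flows, so (F5) and Lemma 1 give $\mathbb E[(q_1-\xi)^+]\le2$.

Next take the first $m$ distinct flows that start in window $-i$. Let $X_k$ be the duration of the $k$-th flow's first transmission in that window. Let $X_k'$ be the duration of its first transmission starting at or after $0$. By (F5), $\xi_i=\max_{k\le m}(X_k+X_k')$ is a maximum of $m$ independent copies of $X+X'$.

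If window $-i$ is a burst, exclusive service gives $C\ge\xi_i-i-1$. Lemma 1 and (F2) give $\Pr(\xi_i<q_2-t)\le4D^2e^{-t/2}$. Define

$$\eta=5+(q_1-\xi)^++\max_{0\le i\le2D}(q_2-\xi_i)^+.$$

A union bound shows that $\mathbb E[\eta]=O(\ln D)$. Claims 1 and 2 follow, since $q_2\ge q_1+D-4$ by (4).

For claim 3, without a burst fewer than $2D\cdot M/D^2<M/2\le n_0$ flows would start in windows $1,\ldots,\theta$. ∎

**Lemma 6.** *(Capacity)* When $\theta\le2D$, let $h$ be the number of hot windows among $1,\ldots,\theta$. Then $\mathbb E[(\rho-h)^+\mathbf 1\{\theta\le2D\}]=O(1)$.

*Proof.* The transmissions that one server starts in a unit interval have total length at most one plus the remaining time at the interval's end. By Wald's identity and (F4), their expected number is at most two. So at any fixed time, the expected number of ongoing transmissions that started more than $\kappa$ earlier is at most

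$$2M\sum_{k\ge\kappa}2e^{-k/2}=O(M/D).$$

During a cold window, the other ongoing transmissions number at most $(\kappa+1)M/D^2\le M/D$, since they belong to distinct flows. Hence the total work $W_c$ done in the cold windows among $1,\ldots,2D$ has mean $O(M)$.

Suppose $\theta\le2D$. The work done in $[0,\tau]$ is at most $Mh+W_c$. It is at least $Z-R$, where $Z$ is the total duration of the first transmissions of flows $1,\ldots,n_0$ and $R$ is the remaining work in service at $\tau$. Therefore

$$M(\rho-h)^+\le M/2+(n_0-Z)^++R+W_c.$$

By (F5) and (F2), $\mathbb E[(n_0-Z)^+]\le\sqrt N\le M$, since $\rho<d\le M$. By (F4), $\mathbb E[R\,\mathbf 1\{\theta\le2D\}]\le M$. ∎

**Lemma 7.** *(Potential Inequality)* On every sample path with $\theta\le2D$,

$$\min\{y(0),D-\theta\}+\frac1D\sum_{t=1}^Dy(t)\le y(0)+\frac{g^2}{2D}+(\rho-h)^++1.$$

*Proof.* Lemma 5 gives $h\ge1$. Replacing $\theta$ by the last hot window among $1,\ldots,\theta$ preserves $h$ and cannot decrease the left side. So assume that window $\theta$ is hot, and put $v=D-\theta$.

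We have $y=0$ on hot windows. On the $i$-th of the $\theta-h$ cold windows among $1,\ldots,\theta$,

$$y\le\min\{g,y(0)+i\}\le(y(0)-v^+)^++\min\{g,v^++i\}.$$

Also $y(\theta+i)\le\min\{g,i\}$ for $1\le i\le v^+$. Summing gives

$$\sum_{t=1}^Dy(t)\le D\,(y(0)-v^+)^++\sum_{i=1}^{n}\min\{g,i\},\qquad n=v^++\theta-h=g+(\rho-h)+v^-.$$

The last sum is at most

$$\int_0^{n+1}\min\{g,x\}\,dx\le g^2/2+D\big((\rho-h)^++v^-+1\big).$$

Divide by $D$ and use the identity $\min\{y(0),v\}+(y(0)-v^+)^++v^-=y(0)$. ∎

*Proof of Theorem 2.* Let $L=q_1+2D$ and define the *saving* $\sigma=q_1+D-\min\{C,L\}$. We claim that

$$\mathbb E[\sigma]+\frac1D\sum_{t=1}^D\mathbb E[y(t)]\le\mathbb E[y(0)]+\zeta,\qquad\zeta=\frac{g^2}{2D}+c\ln D, \tag{5}$$

for an absolute constant $c$.

*Case 1: $\theta>2D$.* Lemma 5 gives $\sigma\le-D+\eta$, and every $y(t)$ is at most $D$.

*Case 2: $\theta\le2D$.* Lemma 5 gives $\sigma\le D-\theta+\eta$. If $y(0)<g$, some window $-i$ with $0\le i\le y(0)+\kappa\le2D$ is a burst, so also $\sigma\le y(0)+\kappa+\eta$. If $y(0)=g$, then $D-\theta\le D-h\le y(0)+(\rho-h)^+$. Either way,

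$$\sigma\le\min\{y(0),D-\theta\}+\kappa+\eta+(\rho-h)^+.$$

Apply Lemma 7 in Case 2, and take expectations using Lemmas 5 and 6. This proves (5).

We now build an episodic input with $J=D+1$ and $Q=D^2$, one batch at a time. After placing a batch, evaluate the expectations in (5) for its levels, assuming no further arrival within time $L$.

- If $\mathbb E[\sigma]\le\zeta+1$, make it the last batch of the episode. For $K>Q+L$, the assumption of no further arrival is then true.
- Otherwise, (5) gives some $t\in\{1,\ldots,D\}$ with $\mathbb E[y(t)]<\mathbb E[y(0)]-1$. Place the next batch $t$ time units later. By causality, this does not change $\mathbb E[y(t)]$.

Each added batch lowers the expected potential at the arrival time by more than one. Since $0\le y<D$, every episode ends within $J$ batches. The construction uses only expectations, so the input is deterministic.

Lemmas 3 and 4, with (4), now give

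$$\mathrm{Gap}(P)\ge q_1+D-\zeta-1-B\ge g-\frac{g^2}{2D}-O(\ln D)=\frac{D^2-\rho^2}{2D}-O(\ln D).$$

Finally, $(D^2-\rho^2)/(2D)\ge\gamma$ because $D\ge d$. ∎

## Appendix D: Proof of Theorem 3

Write $\Sigma_k=X_1+\cdots+X_k$ and $H=d+8$. In an FCFS single-server queue with one arrival every $H$ time units, the stationary sojourn time is distributed as

$$Y=\sup_{k\ge1}\big(\Sigma_k-(k-1)H\big).$$

**Lemma 8.** *(Sojourn Tail)* If $X$ is IFR, then $\Pr(Y>q_1+t)\le9e^{-t/2}/M$ for all $t\ge0$.

*Proof.* Put $t_1=q_1-1$ and $\delta=q_2-t_1\in[1,d+4]$. Then $\Pr(\Sigma_2>t_1+\delta)\le1/M\le\bar F(t_1)$. For $t\le t_1$, consider

$$\frac{\Pr(\Sigma_2>t+\delta)}{\bar F(t)}=\mathbb E\left[\frac{\bar F(t+\delta-X')}{\bar F(t)}\right].$$

When $X'\le\delta$, the ratio inside is at most one. When $X'>\delta$, it is non-decreasing in $t$ by log-concavity. So the expectation is at most one plus its value at $t_1$, and hence at most two.

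For $t>t_1$, we have $\Pr(\Sigma_2>t+\delta)\le1/M$. Thus $\Pr(\Sigma_2>t+\delta)\le2\bar F(t)+1/M$ for all real $t$. Conditioning on $k-2$ summands gives

$$\Pr(\Sigma_k>t+\delta)\le2\Pr(\Sigma_{k-1}>t)+1/M.$$

By induction, $\Pr(\Sigma_k>q_1+(k-1)\delta)\le(2^k-1)/M$. Since $\Sigma_k$ is NBU and $H\ge\delta+4$,

$$\Pr\big(\Sigma_k>q_1+(k-1)H+t\big)\le\frac{2^k}M\Pr\big(\Sigma_k>4(k-1)+t\big)\le\frac{4^k}Me^{-2(k-1)-t/2}.$$

Sum over $k$ and note that $4/(1-4e^{-2})<9$. ∎

*Proof of Theorem 3.* If $\rho\ge d$ or $M$ is bounded, Theorem 1 suffices. So let $\rho<d$, let $M$ be large, and use Gated LGFS. Since $N\nu\le\rho+2<H$, any two tokens are at least $\nu$ apart. We condition on $U$ until the last step.

*Step 1: Reference queues.* Give each token, including those at negative times, an independent service time. The real system uses this time if the token sends a packet.

Give each flow a private stationary FCFS queue that serves all its tokens in full. By induction over its tokens, each token that the real system does not drop finishes no later than in this reference queue. So a flow holds a real server only while its reference queue is busy.

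Call a token *crowded* if at least $M$ other reference queues are busy when it is issued. Only crowded tokens can be dropped. By (F3), $\mathbb E[Y]\le1+1/H$. The expected number of other busy queues is therefore at most

$$\sum_{k\ge1}\Pr(Y>k\nu)\le\frac{\mathbb E[Y]}\nu\le M-\frac M{H+2}.$$

The reference queues are independent. By Hoeffding's inequality, a token is crowded with probability at most $p=\exp(-2M/(H+2)^3)$. As $H\le9+\ln M$, this decays faster than any power of $M$.

*Step 2: Dropped tokens.* Fix $s$ and shift time so that $\alpha(s)=0$. *Cycle* $j$ consists of the $N$ tokens in $[jH,(j+1)H)$. It is *bad* if one of them is crowded. Let $G\ge0$ be the first cycle that is not bad. Then $\Pr(G\ge1)\le Np$.

For $k\ge2$, split cycles $0,\ldots,k^2-1$ into $k$ blocks of $k$ cycles. Recompute the reference queues in each block, starting from empty. The last cycles of the blocks are then bad independently, each with probability at most $Np$.

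A recomputed queue agrees with the original throughout the last cycle if one of the block's first $k-1$ tokens finds the original empty. Otherwise the busy period met by token $k-1$ contains at least $k-1$ earlier tokens. This has probability at most

$$\sum_{i\ge k-1}\Pr(\Sigma_i>iH)\le\sum_{i\ge k-1}(2e^{-H/2})^i\le e^{-k}.$$

Hence $\Pr(G\ge k^2)\le(Np)^k+kNe^{-k}$. Since $M\le N\le M(1+\ln M)$,

$$\mathbb E[G]\le N^3p+\sum_{k\ge N}(2k+1)\big[(Np)^k+kNe^{-k}\big]=O(1/M).$$

*Step 3: Delivery time.* Let $Z_j$ be the time at which the reference queues finish cycle $j$. No token of cycle $G$ is dropped, so $C(s)\le Z_G$.

The increment $Z_j-Z_{j-1}$ is at most $H$ plus the largest service time in cycle $j$. Those service times are independent of the event $\{G\ge j\}$. Thus

$$\mathbb E[C(s)]\le\mathbb E[Z_0]+(H+\mu_M)\,\mathbb E[G]=\mathbb E[Z_0]+O(1).$$

Let $w$ be the issue time of the last token of cycle $0$. By Lemma 8 and the spacing of the tokens,

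$$\Pr(Z_0>w+q_1+t)\le\sum_{k\ge0}\frac9Me^{-(t+k\nu)/2}\le27e^{-t/2}.$$

So, given $U$, we have $\mathbb E[C(s)]\le w+q_1+O(1)$.

*Step 4: Averaging the phase.* The tokens of one period span a length $r=(N-1)\nu\le\rho+2$. With probability $r/H$, time $0$ falls within such a span, and $w\le H$. Otherwise $w$ is uniform on $(r,H)$. Hence

$$\mathbb E[w]\le r+\frac{H^2-r^2}{2H}\le\rho+\gamma+10.$$

The last inequality holds because both partial derivatives of the middle expression lie in $[0,1]$ when $0\le r\le H$. Lemma 3 and (4) now give (3). ∎

## Appendix E: Proof of Theorem 4

We may assume that $d$ is large. Let $\ell=\lceil(d+8)/4\rceil$. Starting at time $4\ell$, use rounds of length $9\ell$. A *short* round has batches at offsets $0$ and $2\ell$. A *long* round also has one at offset $5\ell$. All stamps equal the arrival times. The three batches carry sets of levels of measure at least $4\ell$, exactly $2\ell$, and exactly $3\ell$, respectively.

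Define the *cost* of a round as the integral of $C(s)-q_1$ over the levels that its batches carry.

The benchmark gives each flow its own server. It issues tokens to all flows at offset $0$, and again at offset $4\ell$ in a short round or $5\ell$ in a long one. Each flow's tokens are at least $H$ apart. By Lemma 8 and a union bound, each set of $M$ simultaneous tokens finishes within mean time $q_1+O(1)$. Only the second batch waits for its tokens. So the expected cost is at most $4\ell^2+O(\ell)$ in a short round and $6\ell^2+O(\ell)$ in a long one.

For $P$, use the notation of Appendix C and replace $C$ by $\min\{C,L\}$. Consider a batch arriving at time $t$ and an integer $u\le3\ell$. Up to an error of mean $O(\ln d)$, Lemma 5 bounds $\min\{C,L\}-q_1$ from below by:

- $0$ in all cases;
- $u$, if $[t,t+u)$ contains no burst;
- $4\ell-u$, if $[t-u,t)$ contains a burst.

Up to errors of mean $O(\ell\ln d)$, the cost of $P$ is therefore at least the following.

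| Bursts before offset $5\ell$ | Short round | Long round |
|---|---|---|
| None in $[0,2\ell)$ | $8\ell^2$ | $8\ell^2$ |
| Some in $[0,2\ell)$, none in $[2\ell,5\ell)$ | $6\ell^2$ | $6\ell^2$ |
| Some in both intervals | $4\ell^2$ | $4\ell^2+3\ell^2$ |

Fix the types of the earlier rounds. By causality, each row has the same probability under both types of the current round. Every row sums to at least $11\ell^2$, whereas the benchmark's two bounds sum to $10\ell^2+O(\ell)$.

So for one type, the expected cost of $P$ exceeds the benchmark's by at least $\ell^2/2-O(\ell\ln d)$. Choose that type in each round. Lemma 2 then gives a gap of at least $\ell/18-O(\ln d)\ge d/72-O(\ln d)$. ∎
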